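\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\myGame}{FAG-FCS}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Facility Assignment with Fair Cost Sharing beyond the Line: PLS-Completeness and an Algorithm for Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Facility Assignment with Fair Cost Sharing beyond the Line}
\institute{}
\maketitle

\begin{abstract}
In the facility assignment game with fair cost sharing, $n$ agents and $m$ facilities lie in a metric space. Every agent picks one facility and pays her distance to it plus an equal share of its building cost. A pure Nash equilibrium always exists. Ma, Xiao, Bai and Cheng showed how to find one in $\mathcal{O}(n^2m^2)$ time on the real line, and asked for the complexity of this task in general metrics.

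We answer their question: computing an exact pure Nash equilibrium is PLS-complete. This remains true in the Euclidean space $\mathbb{R}^5$, with rational coordinates and building costs written in binary. Hence the polynomial-time result for the line does not extend to all metrics, or even to all fixed dimensions, unless every problem in PLS can be solved in polynomial time.

We also show that it does extend to trees. On a tree with $N$ vertices, an equilibrium can be computed with $\mathcal{O}(nm(n+N))$ arithmetic operations. For the line this gives the improved bound $\mathcal{O}(nm(n+m))$.
\end{abstract}

\section{Introduction}
This paper concerns the computation of equilibria in the Facility Assignment Game with Fair Cost Sharing (\myGame). The game has $n$ agents and $m$ facilities, all located in a metric space, and each agent must obtain service from one facility. The users of a facility split its building cost equally, and each of them also pays her own distance to it. An agent therefore has to weigh a nearby facility with few users against a distant one with many.

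Such a trade-off arises whenever an installation can be shared but access to it cannot. Hansen and Telelis \cite{hansen2008pure}, for example, use the game to model firms that decide where in a network to store copies of digital content. The underlying space in such applications is seldom a line.

The basic notion of stability is the pure Nash equilibrium (PNE), an assignment in which no agent gains by switching on her own. Since \myGame{} is a congestion game, a PNE exists \cite{rosenthal1973class}, and finding one is a local search problem. Ma, Xiao, Bai and Cheng \cite{ma2024facility} solved this problem on the real line in $\mathcal{O}(n^2m^2)$ time. They noted that neither a polynomial-time algorithm nor a hardness result was known for general metrics, and made this their leading open problem. Our aim is to settle it. We do not address the mechanism design setting that is also studied in \cite{ma2024facility}.

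\subsection{Contributions}
Our main result (Theorem~\ref{thm:hard}) is that computing an exact PNE of the metric \myGame{} is PLS-complete, even if all agents and facilities are rational points of the Euclidean space $\mathbb{R}^5$. The reduction uses building costs of exponentially different magnitudes, written in binary.

The obstacle to such a reduction is that an agent uses a single facility. A deviation compares only two cost shares, so an agent cannot add up several independently weighted interactions, as she does in the usual reductions from Max-Cut. We represent a clause of a formula by three agents who move cyclically through a group of facilities. In equilibrium they enforce the clause against large incentives, and yet arbitrarily small incentives can move them from one literal to another. This lets a circuit built from very cheap facilities write into a register built from very expensive ones.

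On the positive side (Theorem~\ref{thm:tree}), we compute a PNE on any tree with $N$ vertices using $\mathcal{O}(nm(n+N))$ arithmetic operations. This extends the theorem of \cite{ma2024facility} to a larger class of metrics, and lowers its bound on the line to $\mathcal{O}(nm(n+m))$.

\subsection{Related Work}
\paragraph{Complexity of PNEs in Congestion Games.}
Johnson et al.~\cite{johnson1988easy} introduced the class PLS, and Fabrikant et al.~\cite{fabrikant2004complexity} proved that finding a PNE of a congestion game is complete for it. Syrgkanis \cite{syrgkanis2010complexity} proved the same under fair cost sharing when strategies are paths in a directed network. In these results a strategy contains many shared resources. If every strategy is a single resource and all users of a resource pay the same, best responses converge in polynomially many steps \cite{ieong2005fast}, and this extends to matroids \cite{ackermann2008impact}. Milchtaich \cite{milchtaich1996congestion} allows single resources with player-specific costs, and his existence proof is efficient, but it needs costs that do not decrease with the load. In \myGame{} the costs are both player-specific and decreasing.

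For the metric game, Hansen and Telelis \cite{hansen2008pure,hansen2009improved} bound the price of stability by a constant, show that best responses may take super-polynomially many steps, and compute approximate equilibria. Slow dynamics alone do not exclude other algorithms for exact equilibria. The work closest to ours is \cite{ma2024facility}. Our tree algorithm follows its plan, which is to prove a non-crossing property and then minimize the potential by dynamic programming.

\paragraph{Local Search and Facility Location.}
Minimizing the social cost on a tree is a classical tractable problem \cite{kolen1983solving}. PLS-hardness is known for the single-swap heuristic for metric facility location \cite{brauer2016complexity} and for local search in Euclidean clustering \cite{manthey2023complexity}. Those problems differ from ours in both objective and neighborhood.

Our reduction borrows several ideas. Simulating a circuit by geometrically decreasing weights is standard \cite{schaffer1991simple}. Lockable circuits that certify an improvement in one digit of the objective appear in the work of Skopalik and V\"ocking \cite{skopalik2008inapproximability}. Our gates obtain their fan-out from a threshold cascade of the kind described by Granovetter \cite{granovetter1978threshold}. Finally, Cohen-Addad et al.~\cite{cohenaddad2018bane} placed facilities on the moment curve to prove lower bounds for clustering in low dimension, and our Euclidean embedding uses the same placement.

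\section{Preliminaries}
We mostly keep the notation of \cite{ma2024facility}, and write $[n]=\{1,\ldots,n\}$. Agent $i\in[n]$ is located at a point $x_i$, and facility $j\in[m]$ at a point $\ell_j$, of a space with metric $d$. Facility $j$ has a \emph{building cost} $b_j>0$. An \emph{assignment} is a vector $\mathbf{s}\in[m]^n$. The \emph{load} $n_j=n_j(\mathbf{s})$ is the number of agents $i$ with $s_i=j$, and we say that these agents are \emph{at} $j$. The cost of agent $i$ is
\[
 c_i(\mathbf{s})\coloneqq d(x_i,\ell_{s_i})+\frac{b_{s_i}}{n_{s_i}(\mathbf{s})}.
\]

\begin{definition}[pure Nash equilibrium]
An assignment $\mathbf{s}$ is a PNE if $c_i(\mathbf{s})\le c_i(j,\mathbf{s}_{-i})$ for all $i\in[n]$ and $j\in[m]$.
\end{definition}

Let $\mathcal{H}_k=1+\frac12+\cdots+\frac1k$ and $\mathcal{H}_0=0$. Rosenthal's potential \cite{rosenthal1973class} is
\[
 \Phi(\mathbf{s})\coloneqq\sum_{j\in[m]}b_j\mathcal{H}_{n_j(\mathbf{s})}+\sum_{i\in[n]}d(x_i,\ell_{s_i}).
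\]
When one agent deviates, $\Phi$ changes exactly as her cost does. So every minimizer of $\Phi$ is a PNE.

All input numbers are rationals written in binary. A local search problem is in PLS if one can find an initial solution, evaluate a solution, and find a better neighbor when there is one, all in polynomial time. A PLS-reduction maps instances forward and solutions backward in polynomial time, taking local optima to local optima. We reduce from the following problem.

\begin{definition}[\textsc{Flip}]
The input is a Boolean circuit with outputs $v_1,\ldots,v_L$. For an input vector $y$, let $\val(y)$ be the integer with binary digits $v_1\cdots v_L$, the most significant first. The task is to find $y$ such that changing one bit of $y$ cannot increase $\val(y)$.
\end{definition}
\textsc{Flip} is PLS-complete \cite{johnson1988easy}. (Its minimization and maximization versions are equivalent, by negating the outputs.)

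Statements marked $\clubsuit$ are proved in the appendix.

\section{The Computation of PNEs on Trees}
Here agents and facilities sit at vertices of a tree with positive edge lengths, and $d$ is the path metric. We prove the following.

\begin{theorem}[$\clubsuit$]\label{thm:tree}
On a tree with $N$ vertices, a PNE that minimizes $\Phi$ can be computed with $\mathcal{O}(nm(n+N))$ arithmetic operations. On the real line, $\mathcal{O}(nm(n+m))$ operations suffice.
\end{theorem}

The \emph{route} of agent $i$ is the path from $x_i$ to $\ell_{s_i}$. The non-crossing property of \cite{ma2024facility} takes the following form on a tree.

\begin{lemma}[$\clubsuit$]\label{lem:routes}
In a PNE, two agents at different facilities have vertex-disjoint routes.
\end{lemma}

A \emph{labeled partition} divides the vertices into connected parts and labels each part with a facility. Labels may repeat, and a facility need not lie in a part that it labels. A part with label $j$ that contains the set $I$ of agents has value $b_j\mathcal{H}_{|I|}+\sum_{i\in I}d(x_i,\ell_j)$. The value of the partition is the sum over its parts.

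\begin{lemma}[$\clubsuit$]\label{lem:partition}
Take a labeled partition of minimum value and assign every agent to the label of her part. This assignment minimizes $\Phi$.
\end{lemma}

To obtain Theorem~\ref{thm:tree}, we find such a partition by dynamic programming in Appendix~\ref{app:tree}.

\section{The Hardness of Computing PNEs in Metric Spaces}
We now turn to our main theorem.

\begin{theorem}\label{thm:hard}
Computing a PNE of \myGame{} is PLS-complete in each of the following settings:
\begin{enumerate}[label=(\roman*)]
\item the metric is given by a matrix of rational distances;
\item agents and facilities are rational points of $\mathbb{R}^5$, and $d$ is the Euclidean distance.
\end{enumerate}
\end{theorem}

Section~\ref{sec:list} removes the geometry from the problem. Sections~\ref{sec:reg} and~\ref{sec:control} construct a game from an instance of \textsc{Flip}, and Section~\ref{sec:eq} analyzes its equilibria.

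\subsection{List Games and Their Embeddings}\label{sec:list}
Membership in PLS needs a short argument, because Euclidean distances may be irrational.

\begin{lemma}[$\clubsuit$]\label{lem:member}
Both problems in Theorem~\ref{thm:hard} belong to PLS.
\end{lemma}

For hardness we work with a more flexible game.

\begin{definition}[list game]
In a list game, agent $i$ may use only the facilities on a list $S_i\subseteq[m]$, where $|S_i|\ge2$. At $j\in S_i$ she pays $a_{ij}+b_j/n_j$, where $b_j>0$ and $a_{ij}$ is a rational of either sign. The game is \emph{narrow} if every list either has at most three elements, or consists of four consecutive integers and one further element.
\end{definition}

\begin{lemma}[$\clubsuit$]\label{lem:embed}
Given a narrow list game, one can construct in polynomial time an instance of \myGame{}, in either setting of Theorem~\ref{thm:hard}, that has the same agents and facilities and all of whose PNEs are PNEs of the list game.
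\end{lemma}

\subsection{Registers}\label{sec:reg}
Fix an instance of \textsc{Flip}. Let $\varphi$ be the usual CNF formula with one variable for each input and each gate, whose satisfying truth assignments are exactly the correct evaluations of the circuit. Its variables include $v_1,\ldots,v_L$. By repeating literals, we make every clause have exactly three literal occurrences.

The game has one \emph{register} for each digit $h\in[L]$, and register $h$ displays a bit $f_h$. We will show that, in a PNE, a register displaying $1$ stores an evaluation of the circuit whose value is at least $f_1\cdots f_h0\cdots0$. A \emph{controller} reads the last such register and looks for a better neighbor of the stored input. If there is one, it tries to write that neighbor into a register displaying $0$. We will also show that during such an attempt some agent always has an improving move.

\paragraph{Facilities.}
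The main facilities of a register are called \emph{ports}. Each clause of $\varphi$ has five ports: one of type~1, one of type~2, and one of type~3 for each of its literal occurrences. Ports of types 1 and 2 are \emph{transit ports}, and ports of type~3 are \emph{literal ports}. The register also has one \emph{flag port}.

\paragraph{Agents.}
Every agent of a register has a facility of her own, called her \emph{home}. Her list consists of her home and the ports named below, all in the same register.
\begin{itemize}
\item Every transit or literal port has a \emph{sensor}. Every literal port also has an \emph{enabler} and a \emph{reporter}. Each of these agents may use that port only.
\item Every clause has three \emph{tokens} $t_1,t_2,t_3$. Token $t_k$ may use the ports of that clause of types $k$ and $k+1$. Types and token indices are taken cyclically in $\{1,2,3\}$. So the two tokens that may use a port of type $k$ are $t_{k-1}$ and $t_k$.
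\item Every pair of literal ports with complementary literals has a \emph{key}, who may use these two ports.
\item Every transit port has a key, who may use that port and the flag port. We call these keys \emph{flag keys} and denote their number by $M$.
\item There is one \emph{flag agent}, who may use the flag port.
\end{itemize}
Let $N_P$ be the number of agents who may use port $P$. The port is \emph{full} if $n_P=N_P$. Each of these agents $i$ has a \emph{rank} $r_{iP}$ at $P$, given in Table~\ref{tab:ranks}. At each port exactly two agents have the same rank.

\begin{table}[t]
\centering
\caption{Ranks at the three kinds of ports. The keys of a port receive distinct ranks in any order. At a literal port, $\rho$ is the number of its keys plus four.}\label{tab:ranks}
\begin{tabular}{l@{\quad}l@{\quad}c}
\toprule
Port & Ranks & $N_P$\\
\midrule
transit & sensor $1$; both tokens $2$; key $3$ & $4$\\
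literal & enabler $1$; reporter $2$; sensor $3$; keys $4,\ldots,\rho-1$; both tokens $\rho$ & $\rho+1$\\
flag & flag keys $1,\ldots,M$; flag agent $M$ & $M+1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Costs.}
We use parameters $W_h>V_h>\eps>0$, whose values are fixed in Section~\ref{sec:control}. The flag port of register $h$ has building cost $V_h$. If $P$ has type $k\in\{1,2,3\}$ and its tokens have rank $\rho$, we define $b_P$ by
\[
 b_P\Bigl(\frac1\rho-\frac1{N_P}\Bigr)=W_h+2k\eps .
\]
In particular, $b_P=4(W_h+2k\eps)$ for a transit port. We choose $a_{iP}$ so that agent $i$ at port $P$ pays
\begin{equation}\label{eq:port}
 \beta_{iP}+b_P\Bigl(\frac1{n_P}-\frac1{r_{iP}}\Bigr),
\end{equation}
where
\[
 \beta_{iP}=\begin{cases}
 2k\eps, & \text{if $P$ has type $k$ and $i=t_{k-1}$};\\
 (2k+1)\eps, & \text{if $P$ has type $k$ and $i=t_k$};\\
 \eps, & \text{if $P$ is the flag port and $i$ is a key};\\
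 0, & \text{otherwise.}
 \end{cases}
\]
Thus $\beta_{iP}\in[0,7\eps]$ is what $i$ pays when the load equals her rank. Moreover,
\begin{equation}\label{eq:full}
 \text{at a full port of type $k$, $t_{k-1}$ pays $-W_h$ and $t_k$ pays $-W_h+\eps$.}
\end{equation}
The home of agent $i$ has building cost $w_i$, also fixed below. If she is there and its load is $q$, she pays $w_i(1/q-3/4)$.

\subsection{Commands and the Controller}\label{sec:control}
The controller gives every agent of a register one of two \emph{commands}. It \emph{pulls} her by making her home slightly cheaper, or \emph{pushes} her by making it slightly more expensive. An agent is \emph{stuck} if she is pulled but is not at home. The controller observes only which agents are stuck.

We order the agents of the registers as follows, breaking ties arbitrarily:
\begin{enumerate}
\item for $h=1,\ldots,L$ in turn, the enablers of register $h$ and then its flag agent;
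\item all reporters;
\item all sensors of type~3, then all of type~1, then all of type~2;
\item all keys and tokens.
\end{enumerate}
Here the type of a sensor is the type of her port.

The following objects are functions of the set of stuck agents, and they are defined for every such set. Let $f_h=1$ if the flag agent of register $h$ is stuck, and $f_h=0$ otherwise. Let $f$ be the integer with binary digits $f_1\cdots f_L$. The truth assignment $\alpha_h$ sets a variable $u$ to $0$ if some port of register $h$ with literal $\neg u$ has a stuck reporter, and to $1$ otherwise. Let $y$ be the restriction of $\alpha_h$ to the inputs of the circuit, where $h$ is the largest index with $f_h=1$. If $f=0$, let $y$ be the zero vector.

Suppose that $y$ has a better neighbor and that the first one, $y'$, satisfies $\val(y')>f$. Then let $h^*$ be the most significant position in which $\val(y')$ and $f$ differ, and call register $h^*$ \emph{active}. Note that $f_{h^*}=0$. In this register, the \emph{target} of a clause is the port of its first literal that is true in the evaluation of the circuit on $y'$. In all other cases no register is active.

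\begin{definition}[commands]\label{def:commands}
An agent is pulled unless one of the following rules pushes her.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item An enabler of register $h$ is pushed, except if the literal of her port is $\neg v_k$ with $k=h$, or with $k<h$ and $f_k=1$.
\item If $f_h=0$, the reporters of register $h$ are pushed.
\item If $f_h=1$, then in every clause of register $h$ the sensor of type~1 and the token $t_1$ are pushed.
\item In the active register, the sensors of all targets are pushed.
\item Suppose that the active register has a stuck sensor. Let $P$ be the port of the first one and $k$ its type. Let $P'$ be the port of type $k+1$ in the same clause, choosing the target if $k=2$. Then the sensor of $P'$, the keys of $P'$, and the token $t_{k+1}$ of that clause are pushed.
\item If the active register has no stuck sensor, its flag keys are pushed.
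\end{enumerate}
\end{definition}

The command of an agent depends only on which \emph{earlier} agents are stuck. This is immediate except for the sensor in (C5). If $P'$ is a target, that sensor is pushed by (C4) in any case. If $P'$ is a transit port, then $P$ has type 3 or 1 and its sensor precedes that of $P'$, so the earlier agents determine whether the rule applies. All commands are computable in polynomial time.

\paragraph{The controller as part of the game.}
We build an acyclic network of polynomial size. Its nodes are the homes and NOR gates of arbitrary fan-in and fan-out, and its arcs are called \emph{wires}. A gate without inputs has value $1$. Each home has exactly one incoming and one outgoing wire. For each agent $i$ of a register, in the order above, we add:
\begin{itemize}
\item gates that compute her command from the \emph{stuck bits} of the earlier agents, with $1$ meaning pull;
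\item her home, whose incoming wire carries this command;
\item gates that compute her stuck bit, defined as the AND of her command and the value on the outgoing wire of her home.
\end{itemize}

Every gate now becomes a facility. Every wire becomes an agent whose list consists of its tail and its head. A wire \emph{carries} $1$ if it is at its head, and $0$ if it is at its tail. The wires leaving a gate receive the thresholds $r=1,2,3,\ldots$, one each. The wire leaving a home receives the threshold $r=2$. A wire with tail $g$, head $g'$ and threshold $r$ pays
\[
 b_g\Bigl(\frac1{n_g}-\frac1{r+1/2}\Bigr)\ \text{ at $g$},
 \qquad\qquad \frac{b_{g'}}{n_{g'}}\ \text{ at $g'$}.
\]

\paragraph{Choice of the numbers.}
Let $n$ be the total number of agents, including wires, and let $\Lambda=100n^2$. List the gates and homes in a topological order in which the homes follow the order of their owners. For each $h$, insert the symbols $W_h,V_h$, in this order, just before the home of the flag agent of register $h$. Append the symbol $\eps$. Give the $p$th entry of the list the value $\Lambda^{-p}$; for a gate or a home this is its building cost. Then $W_h=\Lambda V_h$, and an agent $i$ of register $h$ satisfies
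\begin{equation}\label{eq:scales}
 w_i\ge\Lambda W_h\ \text{ if $i$ is an enabler},\qquad
 \Lambda\eps\le w_i\le V_h/\Lambda\ \text{ otherwise}.
\end{equation}

This defines a list game $G$, constructible in polynomial time. Number the five ports of each clause consecutively, with the three literal ports between the two transit ports. Then the lists of $t_2$ and $t_3$ consist of four consecutive ports and a home. All other lists have two or three elements, so $G$ is narrow.

\subsection{The Equilibria of the Constructed Game}\label{sec:eq}
Fix an arbitrary PNE of $G$. We call an agent pulled if the wire entering her home carries $1$, and pushed otherwise. The first lemma says that the controller works as intended.

\begin{lemma}[$\clubsuit$]\label{lem:control}
The commands are those that Definition~\ref{def:commands} prescribes for the actual set of stuck agents. A pushed agent $i$ pays $w_i/4$ if she is at home, and otherwise would pay $w_i/4$ by moving there. A pulled agent $i$ pays $-5w_i/12$ if she is at home, and otherwise would pay $-w_i/4$ by moving there.
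\end{lemma}

Except for enablers, commands are weak. They decide between home and a port only when the load there would equal the agent's rank.

\begin{lemma}[$\clubsuit$]\label{lem:rules}
Let $P$ be a port, and let $i$ be an agent other than an enabler who may use $P$.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item If $i$ is at $P$, then $n_P\ge r_{iP}$, with strict inequality if she is pulled.
\item If $i$ is at home, then $n_P+1\le r_{iP}$, with strict inequality if she is pushed.
\item An enabler is at her port if and only if she is pushed.
\item If $n_P>0$ and the agents at $P$ have distinct ranks, then the one of largest rank is pushed, and her rank equals $n_P$.
\item If the sensor of $P$ is at home, then no key or token is at $P$.
\end{enumerate}
\end{lemma}

The next two lemmas are the core of the reduction. The first holds because two tokens of a clause without a full literal port would meet at a transit port. They would then draw a key away from the flag port.

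\begin{lemma}[$\clubsuit$]\label{lem:sound}
If $f_h=1$, then $\alpha_h$ satisfies $\varphi$, and $\alpha_h(v_k)=1$ for every $k\le h$ with $f_k=1$.
\end{lemma}

The second uses the cyclic arrangement of the tokens. A stuck sensor is held in place by two tokens. Rule (C5) brings the third token to the next port, and by \eqref{eq:full} one of the other two then wants to follow. If no sensor is stuck, rule (C6) attracts the flag agent to the flag port.

\begin{lemma}[$\clubsuit$]\label{lem:active}
No register is active.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:hard}]
Consider the vector $y$ of Section~\ref{sec:control}, which can be computed from the assignment in polynomial time. We claim that $\val(y)\ge f$ in a PNE. This is clear if $f=0$. Otherwise let $h$ be the largest index with $f_h=1$. By Lemma~\ref{lem:sound}, $\alpha_h$ is the evaluation of the circuit on $y$, and $\val(y)$ has a $1$ in every position where $f$ does. This proves the claim.

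If $y$ had a better neighbor, the first such neighbor $y'$ would satisfy $\val(y')>f$. Some register would then be active, contrary to Lemma~\ref{lem:active}. So every PNE of $G$ yields a solution of \textsc{Flip}. Lemma~\ref{lem:embed} transfers this reduction to both settings of the theorem, and Lemma~\ref{lem:member} gives membership in PLS.
\qed
\end{proof}

In the model of Hansen and Telelis \cite{hansen2008pure}, every point of the finite metric is a candidate facility. Theorem~\ref{thm:hard}(i) covers that model too, since the additional facilities can be given prohibitively large building costs.

\section{Conclusions}
We have shown that computing an exact PNE of the metric \myGame{} is PLS-complete, already in $\mathbb{R}^5$, which answers the question of Ma et al.~\cite{ma2024facility}. We have also extended their polynomial-time result from the line to trees, with a better bound on the line.

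The complexity in Euclidean dimensions two, three and four remains open. The plane appears to need new gadgets, since ours pay no attention to crossings. Our reduction also depends on building costs of very different sizes, so it leaves open the case in which all building costs are equal.

\begin{thebibliography}{99}

\bibitem{ackermann2008impact}
Ackermann, H., R\"oglin, H., V\"ocking, B.: On the impact of combinatorial structure on congestion games. J. ACM \textbf{55}(6) (2008)

\bibitem{brauer2016complexity}
Brauer, S.: Complexity of single-swap heuristics for metric facility location and related problems. arXiv:1612.01752

\bibitem{cohenaddad2018bane}
Cohen-Addad, V., de Mesmay, A., Rotenberg, E., Roytman, A.: The bane of low-dimensionality clustering. In: SODA (2018). arXiv:1711.01171

\bibitem{fabrikant2004complexity}
Fabrikant, A., Papadimitriou, C., Talwar, K.: The complexity of pure Nash equilibria. In: STOC (2004)

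\bibitem{granovetter1978threshold}
Granovetter, M.: Threshold models of collective behavior. Am. J. Sociol. \textbf{83}(6), 1420--1443 (1978)

\bibitem{hansen2008pure}
Hansen, T.D., Telelis, O.A.: On pure and (approximate) strong equilibria of facility location games. In: WINE (2008). arXiv:0809.4792

\bibitem{hansen2009improved}
Hansen, T.D., Telelis, O.A.: Improved bounds for facility location games with fair cost allocation. In: COCOA (2009)

\bibitem{ieong2005fast}
Ieong, S., McGrew, R., Nudelman, E., Shoham, Y., Sun, Q.: Fast and compact: A simple class of congestion games. In: AAAI (2005)

\bibitem{johnson1988easy}
Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? J. Comput. Syst. Sci. \textbf{37}(1), 79--100 (1988)

\bibitem{kolen1983solving}
Kolen, A.: Solving covering problems and the uncapacitated plant location problem on trees. Eur. J. Oper. Res. \textbf{12}(3), 266--278 (1983)

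\bibitem{ma2024facility}
Ma, M., Xiao, M., Bai, T., Cheng, X.: Facility assignment with fair cost sharing: Equilibrium and mechanism design. arXiv:2404.08963 (2024)

\bibitem{manthey2023complexity}
Manthey, B., Morawietz, N., van Rhijn, J., Sommer, F.: Complexity of local search for Euclidean clustering problems. arXiv:2312.14916

\bibitem{milchtaich1996congestion}
Milchtaich, I.: Congestion games with player-specific payoff functions. Games Econ. Behav. \textbf{13}(1), 111--124 (1996)

\bibitem{rosenthal1973class}
Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. Int. J. Game Theory \textbf{2}(1), 65--67 (1973)

\bibitem{schaffer1991simple}
Sch\"affer, A.A., Yannakakis, M.: Simple local search problems that are hard to solve. SIAM J. Comput. \textbf{20}(1), 56--87 (1991)

\bibitem{skopalik2008inapproximability}
Skopalik, A., V\"ocking, B.: Inapproximability of pure Nash equilibria. In: STOC (2008)

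\bibitem{syrgkanis2010complexity}
Syrgkanis, V.: The complexity of equilibria in cost sharing games. In: WINE (2010)

\end{thebibliography}

\clearpage
\appendix
\section{Appendix: Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:routes}}
\begin{proof}
Suppose that a vertex $z$ lies on the routes of agents $i$ and $i'$, where $s_i=j\ne j'=s_{i'}$. We have $d(x_i,\ell_j)=d(x_i,z)+d(z,\ell_j)$ and $d(x_i,\ell_{j'})\le d(x_i,z)+d(z,\ell_{j'})$. Since $i$ does not gain by moving to $j'$,
\[
 d(z,\ell_j)+\frac{b_j}{n_j}\le d(z,\ell_{j'})+\frac{b_{j'}}{n_{j'}+1}<d(z,\ell_{j'})+\frac{b_{j'}}{n_{j'}}.
\]
The same argument for $i'$ gives the opposite strict inequality, a contradiction.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:partition}}
\begin{proof}
Since $\mathcal{H}_{a+a'}\le\mathcal{H}_a+\mathcal{H}_{a'}$, the assignment induced by a labeled partition has potential at most the value of that partition. It remains to find a labeled partition of value $\min\Phi$.

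Let $\mathbf{s}$ minimize $\Phi$, so that $\mathbf{s}$ is a PNE. For each facility $j$ in use, let $T_j$ be the union of the routes of its users. This is a subtree, and by Lemma~\ref{lem:routes} these subtrees are disjoint. As $x_i\in T_{s_i}$ for all $i$, the agents located in $T_j$ are exactly the users of $j$. Label $T_j$ with $j$, and make each remaining vertex a part with an arbitrary label. The latter parts contain no agents and have value $0$. The total value is $\Phi(\mathbf{s})$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
\begin{proof}
Root the tree, and compute all distances $d(v,\ell_j)$ with $\mathcal{O}(Nm)$ operations. Consider the labeled partitions of the subtree rooted at $v$ in which the part of $v$ has label $j$ and contains $k$ agents. Let $D_v(j,k)$ be their minimum value, with the term $b_j\mathcal{H}_k$ of that part left out, or $\infty$ if there is no such partition. The minimum value of a labeled partition of this subtree is then
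\[
 E_v=\min_{j,k}\{D_v(j,k)+b_j\mathcal{H}_k\}.
\]

We compute $D_v$ by attaching the children of $v$ one at a time. If $q$ agents are located at $v$, the initial table has $D(j,q)=q\cdot d(v,\ell_j)$ for all $j$, and its other entries are $\infty$. A child $u$ is either outside the part of $v$ or inside it. So attaching $u$ replaces $D$ by
\[
 D'(j,k)=\min\Bigl\{D(j,k)+E_u,\ \min_{k'}\{D(j,k-k')+D_u(j,k')\}\Bigr\}.
\]
After the last child, the table is $D_v$. Tracing back from the root gives a labeled partition of minimum value, and Lemma~\ref{lem:partition} turns it into a minimizer of $\Phi$.

If the two tables being combined cover $a$ and $a'$ agents, the step takes $\mathcal{O}(m(a+1)(a'+1))$ operations. Each pair of agents contributes to the product $aa'$ in at most one step, so these products sum to at most $n^2$. There are $N-1$ steps, and $a+a'+1\le n+1$ in each. The total is $\mathcal{O}(m(n^2+nN))$. An instance on the line becomes, after sorting, a path with $N\le n+m$ vertices.
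\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:member}}
\begin{proof}
In setting (i), take unilateral deviations as the neighborhood and $\Phi$, scaled to be integral, as the objective.

In setting (ii), the gain of a deviation has the form $\sqrt{A}-\sqrt{A'}+r$, where $A,A',r$ are rationals of polynomial size. It is a root of the quartic $\prod(X-r\pm\sqrt{A}\pm\sqrt{A'})$, whose coefficients are rationals of polynomial size. By Cauchy's bound on nonzero roots, we can compute a rational $\eta>0$ of polynomial size such that every nonzero gain has absolute value at least $\eta$. Round each distance to a rational within $\eta/8$. A deviation is improving if and only if its gain under the rounded distances exceeds $\eta/2$. Take exactly these deviations as the neighborhood, and take the potential with rounded distances as the objective. Every neighbor is then strictly better, so the local optima are exactly the PNEs.
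\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
\textbf{Setting (i).} Let $A=\max|a_{ij}|+\max b_j$. Give every agent and every facility its own point, and keep the building costs. Put $d(x_i,\ell_j)=4A+a_{ij}$ for $j\in S_i$, and let all other pairs of distinct points have distance $6A$. All nonzero distances lie in $[3A,6A]$, so $d$ is a metric. An agent pays at most $5A$ at a facility on her list and more than $6A$ elsewhere. Hence a PNE respects the lists. On the lists, all costs are shifted by the same constant, and the claim follows.

\medskip\noindent
\textbf{Setting (ii).} Place facility $j$ at $\mu(j)$, where $\mu(t)=(t,t^2,t^3,t^4,t^5)$. For each agent $i$ we first find a point whose nearest facilities are exactly those in $S_i$, and then perturb it.

\emph{Step 1: the center.} There is a monic polynomial $Q$ of degree $6$, with all roots in $S_i$, that vanishes on $S_i$ and is at least $1$ at every other integer. If $|S_i|\le3$, take a product of three factors $(t-j)^2$ that uses each $j\in S_i$. If $S_i=\{j,\ldots,j+3\}\cup\{j'\}$, take
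\[
 Q(t)=(t-j)(t-j-1)(t-j-2)(t-j-3)(t-j')^2.
\]
Divide with remainder:
\[
 \|\mu(t)\|^2=t^2+t^4+t^6+t^8+t^{10}=Q(t)U(t)+\sum_{k=0}^5T_kt^k .
\]
The roots of $Q$ are positive, so the expansion of $1/Q(t)$ in powers of $1/t$ has nonnegative coefficients. Thus $U$, the polynomial part of $\|\mu(t)\|^2/Q(t)$, is monic with nonnegative coefficients, and $U(t)\ge1$ for $t\ge1$. The rational point $o_i=\frac12(T_1,\ldots,T_5)$ satisfies
\[
 \|\mu(t)-o_i\|^2=Q(t)U(t)+T_0+\|o_i\|^2 .
\]
Hence the facilities in $S_i$ have a common distance $R_i$ from $o_i$, and all others have distance at least $\sqrt{R_i^2+1}$. Distinct facilities are at least $1$ apart and $|S_i|\ge2$, so $R_i\ge1/2$.

\emph{Step 2: the perturbation.} Since $|S_i|\le5$, some polynomial of degree at most $4$ takes the value $-a_{ij}$ at each $j\in S_i$. Its coefficients give $u_i\in\mathbb{Q}^5$ and $\kappa_i\in\mathbb{Q}$ with
\[
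 -\langle u_i,\mu(j)-o_i\rangle=a_{ij}+\kappa_i\qquad\text{for all }j\in S_i.
\]
Let $B$ be an integer of polynomial size that bounds $R_i+1$, $\|u_i\|$ and $|\kappa_i|+|a_{ij}|+b_j$ for all $i$ and all $j\in S_i$. Let $1/\delta$ be $n!$ times the product of the denominators of all $a_{ij}$ and $b_j$. Every improving move in the list game gains at least $\delta$. Set $\lambda=\delta/(10B^4)$, and compute a rational $\tilde R_i$ with $|\tilde R_i-R_i|\le\lambda$. Give facility $j$ the building cost $\lambda b_j$, and place agent $i$ at
\[
 x_i=o_i+\lambda\tilde R_iu_i .
\]
All of this takes polynomial time. Note that $\|x_i-o_i\|\le\lambda B^2\le R_i/2$.

\emph{Step 3: the error.} If $\|e\|=R$ and $\|z\|\le R/2$, then
\[
 0\le\|e-z\|-\bigl(R-\langle e,z\rangle/R\bigr)\le\|z\|^2/R .
\]
To see this, put $p=R-\langle e,z\rangle/R\ge R/2$. Then $\|e-z\|^2=p^2+q^2$ with $0\le q\le\|z\|$, and $\sqrt{p^2+q^2}\le p+q^2/(2p)$.

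Apply this with $e=\mu(j)-o_i$ and $z=x_i-o_i$ for $j\in S_i$. Using $|\tilde R_i/R_i-1|\le2\lambda$, we get
\begin{equation}\label{eq:error}
 \bigl|\,\|\mu(j)-x_i\|-R_i-\lambda(\kappa_i+a_{ij})\bigr|
 \le2\lambda^2B+2\lambda^2B^4\le\tfrac25\lambda\delta .
\end{equation}
So at a facility on her list, agent $i$ pays at most $R_i+2\lambda B\le R_i+1/(5B)$. At any other facility she pays at least
\[
 \sqrt{R_i^2+1}-\lambda B^2\ge R_i+\frac1{2B}-\frac1{10B},
\]
which is larger. Hence a PNE of the Euclidean game respects the lists. By \eqref{eq:error}, a move that is improving in the list game gains at least $\lambda\delta-\frac45\lambda\delta>0$ in the Euclidean game. So this PNE is also a PNE of the list game.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:control}}
\begin{proof}
Consider a wire with tail $g$ and threshold $r$. Its head comes later in the topological order, so its cost there always lies in $(0,b_g/\Lambda]$. If at least $r$ other agents are at $g$, its cost at $g$ is negative. Otherwise its cost at $g$ is at least
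\[
 b_g\Bigl(\frac1r-\frac1{r+1/2}\Bigr)=\frac{b_g}{r(2r+1)}>\frac{b_g}{\Lambda}.
\]
Therefore, in a PNE, the wire is at its tail if and only if at least $r$ other agents are there.

Let $g$ be a gate. If some incoming wire carries $1$, that wire is at $g$. By induction on the threshold, all outgoing wires are then at $g$, so they carry $0$. Now suppose that no incoming wire carries $1$. If some outgoing wire were at $g$, the one with the largest threshold $r$ among those at $g$ would find at most $r-1$ other agents there, which is impossible. So all outgoing wires carry $1$. Hence every gate computes NOR.

Only three agents may use the home of $i$: the incoming wire, the outgoing wire, and $i$ herself. The outgoing wire has threshold $2$, so it carries $0$ exactly when $i$ is pulled and at home. Thus the stuck bit of $i$ in the network is $1$ exactly when $i$ is stuck, and the commands follow Definition~\ref{def:commands}.

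If $i$ is pushed, neither wire is at her home, and the load including her is $1$. If she is pulled and at home, the load is $3$. If she is pulled and elsewhere, moving home would make the load $2$. Substituting these loads into $w_i(1/q-3/4)$ gives the stated costs.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rules}}
\begin{proof}
Let $P$ belong to register $h$. We have $b_P\ge V_h$, so by \eqref{eq:scales} any two distinct integers $q,r\in[n]$ satisfy
\[
 b_P\Bigl|\frac1q-\frac1r\Bigr|\ge\frac{V_h}{n^2}\ge100w_i .
\]
Also $0\le\beta_{iP}\le7\eps<w_i/4$. By \eqref{eq:port}, the cost of $i$ at $P$ under load $q$ is therefore
\[
 \text{above $w_i$ if $q<r_{iP}$},\qquad
 \text{in $[0,w_i/4)$ if $q=r_{iP}$},\qquad
 \text{below $-w_i$ if $q>r_{iP}$}.
\]
Comparing with the costs in Lemma~\ref{lem:control} gives (P1) for $q=n_P$, and (P2) for $q=n_P+1$.

An enabler $e$ has rank $1$, so her cost at her port $P$ lies in $(-b_P,0]$. By \eqref{eq:scales}, $b_P\le2n^2W_h<w_e/4$. She thus strictly prefers the port when pushed and her home when pulled. This is (P3).

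If the agents at $P$ have distinct ranks and the largest is $r$, then $n_P\le r$. So (P4) follows from (P1), or from (P3) if the agent of largest rank is the enabler.

Finally, if the sensor of $P$ is at home, then by (P2) the load $n_P$ is less than her rank. Keys and tokens have larger ranks than the sensor, so (P1) gives (P5).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}
\begin{proof}
We work in register $h$. It is not active, because $f_h=1$. So the only pushed agents in it are those named in (C1) and (C3).

The flag agent is stuck, so she is pulled and at the flag port. By (P1) this port is full. Every flag key is therefore at the flag port, where she pays more than $-V_h$. Fix a clause, and let $P_1$ and $P_2$ be its ports of types 1 and 2.

\emph{Step 1: no transit port holds two tokens.} Suppose that $P\in\{P_1,P_2\}$ does. By (P5), its sensor is there too. By moving to $P$, its key would pay $b_P(\frac14-\frac13)\le-W_h/3<-V_h$. This would be an improving move.

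\emph{Step 2: $t_1$ is at $P_1$.} The sensor of $P_1$ is pushed and has rank $1$, so by (P2) she is at $P_1$. The token $t_1$ is pushed and has rank $2$ at $P_1$, so by (P2) she is not at home. Suppose that she is at $P_2$. Neither the key of $P_2$ nor $t_2$ is there, so the load is at most $2$ and she pays at least $4\eps$. At $P_1$ she would pay at most $3\eps$, a contradiction.

\emph{Step 3: some literal port of the clause is full.} By Steps 1 and 2, $t_3$ is not at $P_1$, and $n_{P_1}=2$. By (P2), she is not at home. So she is at a literal port $Q$. At $P_1$ she would pay $2\eps-b_{P_1}/6<0$, so her cost at $Q$ is negative. By \eqref{eq:port}, the load of $Q$ exceeds her rank $N_Q-1$. Hence $Q$ is full. We call $Q$ the \emph{chosen} port of the clause.

\emph{Step 4: the stuck reporters are those of the chosen ports.} The reporter of $Q$ is pulled and at $Q$, so she is stuck. Let $Q'$ be another literal port of the clause. Both $t_2$ and $t_3$ are at $Q$, so the agents at $Q'$ have distinct ranks. Of the agents who may use $Q'$, only the enabler can be pushed. By (P4), nobody else is at $Q'$, so its reporter is not stuck.

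Two chosen ports cannot have complementary literals, since both are full and their common key would have to be at both. By Step 4 and the definition of $\alpha_h$, the literal of every chosen port is true under $\alpha_h$. So $\alpha_h$ satisfies $\varphi$.

The enabler of a chosen port is at that port, so she is pushed by (P3). By (C1), no chosen port has a literal $\neg v_k$ with $k\le h$ and $f_k=1$. Hence $\alpha_h(v_k)=1$ for every such $k$.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:active}}
\begin{proof}
Suppose that register $h=h^*$ is active, and work in this register. Since $f_h=0$, its reporters are pushed by (C2). Its flag agent is pulled and not stuck, so she is at home. By the choice of $h^*$, the evaluation on $y'$ has $v_h=1$, and $v_k=f_k$ for all $k<h$. The literal of a target is true in this evaluation, so by (C1) the enabler of every target is pushed.

\medskip\noindent
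\textbf{Case 1.} No sensor of the register is stuck.

The sensors of the transit ports are pulled, so they are at home. By (P5), every flag key is at home or at the flag port. All flag keys are pushed by (C6). Suppose that some flag key is at home, and take one whose rank $r$ at the flag port is smallest. The flag port then has load at least $r-1$, contrary to (P2). So all $M$ flag keys are at the flag port. But the flag agent has rank $M$ and is at home, again contrary to (P2).

\medskip\noindent
\textbf{Case 2.} Some sensor of the register is stuck.

Let $P$, $k$ and $P'$ be as in (C5). The only pushed keys of the register are those of $P'$, and the only pushed token is the token $t_{k+1}$ of this clause. The ports $P$ and $P'$ have different types, so they have no key in common.

The sensor of $P$ is pulled and at $P$. The agents of larger rank who may use $P$ are its keys and the tokens $t_{k-1}$ and $t_k$, and all of them are pulled. By (P4), the agents at $P$ cannot have distinct ranks. Hence both $t_{k-1}$ and $t_k$ are at $P$.

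We claim that every agent other than $t_k$ who may use $P'$ is at $P'$. These agents have the distinct ranks $1,\ldots,N_{P'}-1$, and all of them are pushed. Suppose that one of them is not at $P'$, and let $i$ be such an agent of smallest rank. Then $n_{P'}+1\ge r_{iP'}$. So by moving to $P'$ she would pay at most $\beta_{iP'}$, and by (P2) and (P3) she is not at home. She is therefore a key or the token $t_{k+1}$, and she is at some port $Q\ne P'$. There are four possibilities.

\smallskip
\textbf{Subcase 2.1.} $P'$ is a transit port and $i$ is its key.

Then $Q$ is the flag port. The flag agent is at home, so the agents at $Q$ have distinct ranks, and $i$ is the only pushed one among them. By (P4), $n_Q=r_{iQ}$. So she pays $\eps>0=\beta_{iP'}$, and she gains by moving to $P'$.

\smallskip
\textbf{Subcase 2.2.} $P'$ is a transit port, of type $k'\in\{1,2\}$, and $i=t_{k'}$.

Then $Q$ has type $k'+1$, which is not the type of $P$. The other two tokens are at $P$, so $i$ is the only token at $Q$. If $Q$ is a literal port, this gives $n_Q\le N_Q-1=r_{iQ}$. If $Q$ is a transit port, it gives $n_Q\le3$. In that case the key of $Q$, who is pulled and has rank $3$, is absent by (P1), and so $n_Q\le2=r_{iQ}$. Either way, $i$ pays at least
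\[
 \beta_{iQ}=2(k'+1)\eps>(2k'+1)\eps=\beta_{iP'},
\]
and she gains by moving to $P'$.

\smallskip
\textbf{Subcase 2.3.} $P'$ is the target and $i$ is one of its keys.

Here $P$ has type 2. The literal of $Q$ is complementary to that of $P'$, so $Q$ is not a target and its sensor is pulled. This sensor has type 3, so she precedes the sensor of $P$ and is not stuck. She is thus at home, and $i$ cannot be at $Q$ by (P5).

\smallskip
\textbf{Subcase 2.4.} $P'$ is the target and $i=t_3$.

Again $P$ has type 2. Now $Q$ is either the port of type 1 of the clause or one of its literal ports other than the target. In both cases the sensor of $Q$ is pulled and precedes the sensor of $P$. She is thus at home, and $i$ cannot be at $Q$ by (P5).

\smallskip
All four subcases are impossible, which proves the claim. By moving to $P'$, the token $t_k$ would therefore make it full. Since $P'$ has type $k+1$, she would pay $-W_h$ by \eqref{eq:full}. At $P$ she pays at least her cost at full load, which is $-W_h+\eps$. So she has an improving move, a contradiction.
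\qed
\end{proof}

\end{document}
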